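\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\cS}{\mathcal{S}}

\title{\textbf{Retraining random forests: exact complexity, and a practical solution via coupled trees}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most direct way to measure the importance of a covariate is to train the model again without it. With $p$ covariates, this is believed to cost $p$ random forests, and the Sobol-MDA and other importance measures were designed to avoid that cost. We prove that the factor $p$ can be replaced by the depth $D$ of the trees, with no approximation and no change to Breiman's algorithm. For balanced trees, $D$ is logarithmic in the sample size $n$. For every data set and every value of \texttt{mtry}, the $p$ retrained forests are obtained together at the expected cost of $D+1$ forests of depth $D$. Similar bounds hold for the nested retrainings that define Shapley effects, and for conditional randomization tests. More generally, we bound the cost of retraining on any exchangeable family of subsets by a combinatorial quantity that does not involve the data. When all covariates are candidates at each node, this bound is exactly the worst-case complexity among algorithms that call the split search as a subroutine. Finally, with $M$ coupled trees, the whole vector of accuracy decreases is estimated with mean squared Euclidean error $O(D/n+D/M)$, whatever the dimension and the dependence between covariates.
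\end{abstract}

\textbf{Keywords:} Computational complexity; Random forests; Retraining; Shapley effects; Sobol indices; Variable importance

\section{Introduction}

A covariate matters to a random forest \citep{breiman} if the forest predicts worse when it is trained without it. \citet{mda} show that the usual permutation measure, the mean decrease accuracy (MDA), does not estimate this loss when covariates are dependent. They also explain why the loss is not simply computed. Growing a forest takes time proportional to the dimension $p$, so growing one forest per covariate takes time proportional to $p^2$. Their Sobol-MDA therefore imitates retraining by projecting the original trees. In this article, we show that retraining itself can be done at a cost nearly linear in $p$. An observation meets at most $D$ splits in a tree of depth $D$. If the trees grown on different subsets of covariates share their randomness in a suitable way, that observation follows only a few distinct paths in all of them, and each path has to be computed once. We first review importance measures based on retraining. We then determine the complexity of retraining on an arbitrary exchangeable family of subsets (Theorem~\ref{thm:design}). Next, we treat the families used in variable importance, for every value of \texttt{mtry} (Theorem~\ref{thm:cost}). Finally, we bound the error of the resulting importance estimates (Theorem~\ref{thm:stat}). All proofs are in the Supplementary Material.

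\section{Context and Objectives}

\subsection{Variable Importance by Retraining}

Let $Y$ be the response, let $X=(X^{(1)},\dots,X^{(p)})$ be the covariates, and write $[p]=\{1,\dots,p\}$. The variance explained by a subset $S\subset[p]$ is $\V\{\E(Y\mid X^{(S)})\}$. Up to the factor $\V(Y)$, the total Sobol index $ST^{(j)}$ is the explained variance lost when $j$ is removed from $[p]$. The Shapley effect \citep{owen} is the expected loss when $j$ leaves, if covariates are removed one by one in a random order.

The natural estimates of these quantities train one model per subset \citep{lei,feng,williamson}. The conditional randomization test of \citet{candes} also needs a new model each time a covariate is resampled. \citet{hooker} argue that some additional fitting cannot be avoided, because permutations force the model to extrapolate.

Fast methods avoid retraining by changing either the learner or the estimate. \citet{gan} use ensembles whose members each see a small random set of covariates. The Sobol-MDA, and its extension to Shapley effects \citep{shaff}, keep the forest and project its partitions. Their consistency is proved for fixed $p$, a modified splitting rule, and trees with $O(\log n)$ leaves.

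Projection and retraining can disagree, because a projected tree cannot use a split that the original tree did not make. For instance, let $X^{(1)}=X^{(2)}=Y$ be a fair Bernoulli variable, and let $\texttt{mtry}=1$. Each tree makes a single split, on either covariate with probability $1/2$, and retraining without $X^{(1)}$ loses nothing. After projection, however, half of the trees predict about $1/2$. The projected forest has a squared error close to $1/16$, and the Sobol-MDA tends to $1/4$ as the sample and the forest grow. This example lies outside the assumptions of \citet{mda}. Our objective is to compute the retrained forests themselves, so that no assumption is needed to relate the two.

\subsection{Sharing Computations Between Trees}

The closest earlier work is that of \citet{ruggieri17,ruggieri19}. For a single deterministic tree, he uses the fact that removing a covariate only affects the subtrees rooted at splits on that covariate, and reports large empirical gains in backward elimination. \citet{brophy} regrow subtrees of a modified forest to delete observations. The idea of regrowing only what changes is thus known.

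We add three things. The first is a way to apply it to Breiman's forests, where removing any covariate changes the law of the candidates at every node. The second is a complexity theory, with matching upper and lower bounds. The third is a set of statistical guarantees. To our knowledge, no quasi-linear bound was known for all leave-one-covariate-out forests, or for the retrained forests along a Shapley permutation.

Several tools come from other fields. The sketches of Section~\ref{sec:complexity} are those of \citet{broder}, and Lemma~\ref{lem:relabel} is a finite form of predictable sampling \citep{kallenberg}. The analysis of random removal orders follows the backwards analysis of geometric algorithms \citep{seidel}. Shapley values are estimated by sampling permutations, as in \citet{castro}. Pairs of trees are evaluated on their common out-of-bag sample, as in \citet{masegosa}.

\section{The Complexity of Retraining}\label{sec:complexity}

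\subsection{Definitions}

A tree is grown on $a$ observations, resampled from the data $\Dn$ with or without replacement. Unless stated otherwise, the data and the resample are fixed and arbitrary. A node holds a multiset $A$ of resampled observations. Its \emph{address} $w$ is the sequence of left and right turns from the root, and its depth is the length of $w$.

A \emph{scan} of covariate $j$ on $A$ returns either a score and a threshold that divides $A$ into two nonempty parts, or no split, with score $-\infty$. The result depends only on $j$ and on the values of $(X^{(j)},Y)$ in $A$. The CART criterion, with any rule on node sizes, is the main example. Covariates are ranked on $A$ by decreasing score, with ties broken by index.

The tree $T_S$ trained on $S\subset[p]$ is defined as usual. At each node of depth less than $D$, it draws $q_{|S|}$ candidates from $S$, uniformly without replacement. Here $q_k$ is the value of \texttt{mtry} used with $k$ covariates. The best candidate is the \emph{winner}, and its scan determines the split. The node is a leaf if that scan returns no split, or if its depth is $D$. A leaf predicts the mean of its responses, and $T_\emptyset$ is a single leaf. The number $D$ is either a tuning parameter or a bound on the depth that the trees reach anyway.

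\begin{definition}[Cost and overhead]
A scan on $A$ costs $|A|$, and the cost of an algorithm is the total cost of its scans. With $q=q_p$, one tree costs at most $C=qaD$, with equality if all leaves have depth $D$. The overhead of an algorithm is its expected cost divided by $C$.
\end{definition}

A CART scan takes time $O(|A|)$ after sorting, so this is the usual measure of training time. A \emph{design} is a possibly random list $\cS=(S_1,\dots,S_N)$ of subsets of $[p]$. An algorithm is \emph{exact} if, for each $i$, the tree it returns for $S_i$ has the law of $T_{S_i}$. Running it $M$ times, with independent resamples and tree randomizations, then gives a true Breiman forest of $M$ trees for every $S_i$. It is therefore enough to study one tree per subset.

\begin{definition}[Coupled trees]\label{def:algo}
The procedure $\textsc{Grow}(A,w,G)$ takes a node and a group $G$ of members of the design. At depth $D$ it makes a leaf. Otherwise it proceeds as follows.
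\begin{enumerate}
\item Find the winner of every $S\in G$, scanning each required covariate once.
\item Partition $G$ into classes with the same winner.
\item For each class, make a leaf or split $A$, as the scan of its winner prescribes. After a split, call \textsc{Grow} on both children with that class.
\end{enumerate}
The first call uses the whole resample and the whole design.
\end{definition}

It remains to specify how winners are drawn. The rank in $S$ of the best of $q_k$ random candidates is distributed as the smallest element $R$ of a uniform $q_k$-subset of $[k]$, where $k=|S|$. This law does not involve the data. The \emph{rank coupling} attaches an independent copy $R_w$ of $R$ to each address. It scans all covariates in the union of the group, and gives each set its $R_w$-th best covariate as winner. It is exact whenever $R$ has the same law for all sets, which is ensured by the second part of the next assumption.

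\begin{assumption}\label{A:design}
The design consists of nonempty sets, is independent of the tree randomization, and has a law that is invariant under permutations of $[p]$. Moreover, either $q_k=k$ for all $k$, or all sets have the same fixed size $k$.
\end{assumption}

The invariance says that the design treats all covariates alike. It is not an assumption on the data.

\subsection{Exact Complexity}

\begin{definition}[Sketch]
The sketch $S[L]$ is the set of the $L$ smallest elements of $S$, or $S$ itself if $|S|<L$. For a design $\cS$, let
\[
W(L)=\E\,\#\big\{(S_i[L],\,j):\ 1\le i\le N,\ j\in S_i\big\}.
\]
\end{definition}

Thus $W(L)$ is at most $p$ times the expected number of distinct sketches. Let $L_d$ be a sum of $d$ independent copies of $R$. Its mean is $d(k+1)/(q_k+1)$, which is at most $3d$ for the regression default $q_k=\lfloor k/3\rfloor\vee1$. If $q_k=k$, then $L_d=d$.

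For the lower bound, we call an algorithm \emph{generic} if it is exact for every scan routine, and learns about the routine only by calling it. It may read the data and do any other computation for free.

\begin{theorem}\label{thm:design}
Suppose that Assumption~\ref{A:design} holds.
\begin{itemize}
\item[(i)] For all data and every scan routine, the rank coupling has expected cost at most
\[
a\sum_{d=0}^{D-1}\E\,W(L_d).
\]
\item[(ii)] Suppose that $q_k=k$ for all $k$, that all sets have at least $D$ elements, and that $a>2^DD\log(2p+1)$. Then there are $a$ observations and a scan routine on which every generic algorithm has expected cost at least $a\sum_{d=0}^{D-1}W(d)$.
\end{itemize}
\end{theorem}

In the setting of (ii), the two bounds are equal. The worst-case complexity of retraining is then known exactly for every design, and coupled trees attain it. The condition on $a$ allows $D$ to be close to $\log_2a$.

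\subsection{Complexity Analysis}

By Theorem~\ref{thm:design}, the cost is governed by the number of different ways in which the subsets begin, however many subsets there are. We compute it for the main designs, and collect the results in Table~\ref{tab}.

Suppose first that the design contains all sets that omit exactly $r$ covariates. A sketch of size $d$ is described by the gaps before its $d$ elements, and these gaps sum to at most $r$. For $p\ge d+r$, there are $\binom{d+r}{r}$ sketches, and each is paired with between $p-r$ and $p$ covariates.

Next, a \emph{random chain} $S_p\supset\dots\supset S_1$ is obtained by removing the covariates in a uniformly random order. When $k$ covariates remain, the next removal changes the sketch with probability $\min(1,d/k)$, and an old sketch never returns. Hence $W(d)=p+\sum_{k=2}^p\min(1,d/k)(k-1)$. The sets with fewer than $D$ elements contribute at most $D^2$, so they can be discarded when applying the lower bound.

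\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Design & Number of sets & $W(d)/p$ & Optimal overhead\\
\hline
Omit one covariate & $p$ & $d+1$ & $(D+1)/2$\\
Random chain & $p$ & $d+1$ & $(D+1)/2$\\
Omit $r$ covariates & $\binom pr$ & $\binom{d+r}{r}$ & $\frac1D\binom{D+r}{r+1}$\\[1mm]
\hline
\end{tabular}
\caption{Limits as $p\to\infty$, for $q_k=k$ and fixed $D$ and $r$.}\label{tab}
\end{table}

The choice of design matters. Two independent uniform subsets share a sketch of size $d$ with probability close to $3^{-d}$, so independently sampled subsets share little work. Shapley effects should therefore be computed along chains. More generally, any design of bounded combinatorial dimension is cheap.

\begin{corollary}\label{cor:vc}
Suppose that Assumption~\ref{A:design} holds, that all sets have size $k\ge p/2$, and that $q_k\ge k/5$. If the design has Vapnik--Chervonenkis dimension at most $v$, the expected cost is at most $c_vD^v\cdot q_kaD$, where $c_v$ depends only on $v$.
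\end{corollary}

\section{Coupled Forests for Variable Importance}

\subsection{Objectives}

The rank coupling is wasteful when \texttt{mtry} is much smaller than $p$, as with the common choice $\lfloor\sqrt p\rfloor$. It also needs sets of equal size when $q_k<k$, which excludes chains. We now remove both restrictions for the designs used in variable importance. We only ask that \texttt{mtry} vary regularly with the dimension.

\begin{assumption}\label{A:mtry}
We have $q_0=0$, $q_1=1$, and $q_k-q_{k-1}\in\{0,1\}$ for all $k$.
\end{assumption}

Set $Q=\sum_{k=1}^pq_k/k$. The rules $q_k=k$, $q_k=\lfloor k/3\rfloor\vee1$ and $q_k=\lfloor\sqrt k\rfloor$ all satisfy Assumption~\ref{A:mtry}, with $Q\le5q$.

\subsection{Algorithm and Complexity}

The \emph{order coupling} attaches to each address an independent, uniformly random order of $[p]$. The candidates of $S$ are its first $q_{|S|}$ elements in that order. \textsc{Grow} scans a covariate only if it is a candidate for some set of the group. For each fixed $S$, the candidate sets are uniform and independent across nodes, so the algorithm is exact.

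The same construction applies to the conditional randomization test. For each $j$, this test redraws the $j$-th column of the data from the law of $X^{(j)}$ given the other covariates, without looking at the responses, and trains again. We give the redrawn column the place of column $j$ in every order, and run \textsc{Grow} with groups of data sets in place of groups of subsets.

\begin{theorem}\label{thm:cost}
Suppose that Assumption~\ref{A:mtry} holds. For all data and every scan routine, the order coupling satisfies the following bounds.
\begin{itemize}
\item[(i)] If $q_{p-1}=\min(q,p-1)$, the tree $T_{[p]}$ and the $p$ trees $T_{[p]\setminus j}$ are computed with overhead at most $D+1$.
\item[(ii)] All trees of a random chain are computed with overhead at most $(1/2+Q/q)(D+1)$.
\item[(iii)] If $q_{p-r}=q$, all trees that omit at most $r$ covariates are computed with overhead at most $(r+1)(1+cD)^r$, where $c=(2r+1)(r+1)^2$.
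\end{itemize}
If the observations are independent copies of $(X,Y)$, and the expected cost is also taken over the data, then the following holds.
\begin{itemize}
\item[(iv)] The original tree and the $p$ trees with one redrawn column are computed with overhead at most $D+1+s$. Here $s$ is the number of covariates that are not independent of $Y$ given the other covariates.
\end{itemize}
\end{theorem}

For example, with $20\,000$ covariates and trees of depth $20$, all retrained forests cost at most $21$ forests of that depth. The condition in (i) says that \texttt{mtry} is kept when a covariate is removed. If it is lowered instead, one applies (i) with the lower value and grows the original tree separately.

The depth is logarithmic under the balance condition that is also used by \citet{mda}.

\begin{assumption}\label{A:balance}
Every split leaves at least a fraction $\gamma>0$ of the observations in each child.
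\end{assumption}

We may then take $D=\lfloor\log a/\log\{1/(1-\gamma)\}\rfloor$. With sorting at each node, the complexity $O(Mp^2n\log^2n)$ quoted by \citet{mda} for retraining becomes $O(Mpn\log^3n)$. This is within a logarithmic factor of the initial forest, which the Sobol-MDA also needs.

To explain a single prediction, it is enough to run \textsc{Grow} on the nodes that the query point reaches. Even the logarithm then disappears.

\begin{corollary}\label{cor:local}
Suppose that Assumptions~\ref{A:mtry} and~\ref{A:balance} hold, and fix $x\in\mathbb R^p$. The predictions at $x$ of all trees in Theorem~\ref{thm:cost}-(i) have expected cost at most $2qa/\gamma^2$. Those of all trees in a random chain have expected cost at most $(q+2Q)a/\gamma^2$.
\end{corollary}

Splitting the root of one tree already costs $qa$. All $p$ effects of retraining on a prediction thus cost a constant multiple of that prediction, as do all partial derivatives of an arithmetic circuit \citep{baur}.

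We now turn to variable selection. Recursive feature elimination with a fast importance measure grows $p$ forests, and with retraining it grows about $p^2/2$. Its design is chosen adaptively, so the previous results do not apply. When $q_k=k$, a little randomness in the elimination rule is enough to remove the dependence on $p$.

\begin{proposition}\label{prop:rfe}
Let $q_k=k$ for all $k$, and keep the resamples fixed. Starting from $S=[p]$, repeatedly compute $T_S$ and all the trees $T_{S\setminus i}$, $i\in S$, and then remove one covariate from $S$. The choice may depend on everything computed so far, provided that no covariate has conditional probability larger than $\beta/|S|$. Then the entire run can be carried out with overhead at most $(D+1)/2+\beta(D^2-1)/3$.
\end{proposition}

For instance, removing a covariate at random among the less important half gives $\beta=2$.

\begin{remark}[Deep trees]\label{rmk:deep}
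Theorems~\ref{thm:design} and~\ref{thm:cost} do not require balanced trees, but they are useful only when $D$ is small compared with $p$. Unconstrained CART trees can be deep, and an unbalanced tree can cost much less than $C$. In Theorem~\ref{thm:cost}-(i), the expected cost is also at most $2D$ times the expected actual cost of the original tree.
\end{remark}

\begin{remark}[Other operations]
We count scans only. Theorem~\ref{thm:cost}-(i) needs little else: at each node of the original tree, one scans an extra candidate, reads all winners from the two best scores, and grows an ordinary subtree for each removal that changes the winner. A chain can be processed one removal at a time on a stored tree, which adds $O(pa)$ node inspections. For a general design, the time needed to sort its members into groups is additional.
\end{remark}

\subsection{Accuracy of the Importance Estimates}

Coupling also helps statistically. At a given point, most retrained trees make exactly the same prediction as the original tree, so most coordinates of the importance vector receive no noise from that point.

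\begin{assumption}\label{A:stat}
The observations $Z_i=(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, with $Y\in[0,1]$. Resamples are drawn uniformly, with or without replacement, and leave out a given observation with probability $\pi>0$.
\end{assumption}

For the bootstrap, $\pi\ge1/4$ as soon as $n\ge2$. Let $m_{n,S}(x)=\E\{T_S(x)\mid\Dn\}$ be the infinite forest trained on $S$. Its generalization error is $\mathcal E_n(S)=\E[\{Y-m_{n,S}(X)\}^2\mid\Dn]$. In a random chain, completed by $S_0=\emptyset$, let $S^{(j)}$ be the last set that contains $j$. The accuracy decrease and the Shapley value of the retrained forests are
\[
I_j=\mathcal E_n([p]\setminus j)-\mathcal E_n([p]),\qquad
Sh_j=\E\big\{\mathcal E_n(S^{(j)}\setminus j)-\mathcal E_n(S^{(j)})\mid\Dn\big\}.
\]

\begin{definition}[Coupled estimates]
Draw a random chain. Grow two independent families $(T_S)$ and $(T'_S)$ on it with the order coupling, each with its own resample. Let $O$ be the set of observations outside both resamples, and put
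\[
\ell_S(x,y)=\{y-T_S(x)\}\{y-T'_S(x)\},\qquad h_j=\ell_{S^{(j)}\setminus j}-\ell_{S^{(j)}},\qquad
\xi=\frac1{n\pi^2}\sum_{i\in O}h(Z_i)\in\mathbb R^p .
\]
For even $M$, the estimate $\widehat{Sh}$ is the average of $\xi$ over $M/2$ repetitions that are independent given $\Dn$. The estimate $\widehat I$ is defined in the same way, with $S^{(j)}=[p]$ for all $j$.
\end{definition}

\begin{theorem}\label{thm:stat}
Suppose that Assumptions~\ref{A:mtry} and~\ref{A:stat} hold and, for the first bound, that $q_{p-1}=\min(q,p-1)$. Then
\begin{align*}
\E\sum_{j=1}^p(\widehat I_j-I_j)^2&\le32\,D\Big(\frac1{\pi^2n}+\frac1M\Big),\\
\E\sum_{j=1}^p(\widehat{Sh}_j-Sh_j)^2&\le16\,D(1+3\log p)\Big(\frac1{\pi^2n}+\frac1M\Big).
\end{align*}
\end{theorem}

The errors are summed over all covariates, yet the first bound does not involve $p$. If the $p$ forests were retrained independently, their $p$ Monte-Carlo variances would add up. The theorem needs no test sample, no condition on the law of $X$, and no consistency of the forest.

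Consistency enters only when these quantities are compared with their population counterparts. Let $e_n(S)=\E[\{m_{n,S}(X)-\E(Y\mid X^{(S)})\}^2\mid\Dn]$. By orthogonality, $\mathcal E_n(S)=\V(Y)-\V\{\E(Y\mid X^{(S)})\}+e_n(S)$. Writing $Sh_j^\star$ for the Shapley effect, we obtain
\[
I_j-\V(Y)\,ST^{(j)}=e_n([p]\setminus j)-e_n([p]),\qquad
|Sh_j-\V(Y)\,Sh_j^\star|\le\max_Se_n(S).
\]
Thus, whenever a risk bound for forests applies to the subsets involved \citep[e.g.,][]{scornet,klusowski}, it transfers to total Sobol indices and Shapley effects, with no separate analysis of a projected estimate. Some such condition is needed, since deep forests can be inconsistent \citep{chetverikov}.

\newpage
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

A scan costs one unit for each observation in its node. The total cost is therefore the sum, over the $a$ resampled observations $x$, of the number of scans made at nodes that contain $x$. All upper bounds below are obtained by bounding this number for a fixed $x$.

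\section{Proof of the Exact Complexity}

\subsection{Proof of Theorem \ref{thm:design}-(i)}

A path in $T_S$ can be computed by asking a few questions of the form ``is $j$ in $S$?''. The questions depend on the data and on the previous answers. The following lemma shows that, for an exchangeable design, they might as well be asked in the order $1,2,3,\dots$

\begin{lemma}\label{lem:relabel}
Let the law of $\cS$ be invariant under permutations of $[p]$, and fix $i$. Let $\sigma$ be a permutation of $[p]$ such that each $\sigma(u)$ is a function of the indicators $\mathbf 1_{\sigma(1)\in S_i},\dots,\mathbf 1_{\sigma(u-1)\in S_i}$. Then $\cS'=(\sigma^{-1}(S_1),\dots,\sigma^{-1}(S_N))$ has the same law as $\cS$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:design}-(i)]
Fix a resampled observation $x$ and a depth $d<D$. Consider the calls of \textsc{Grow} at depth $d$ whose node contains $x$. Charge each of their scans to the first set of the group that contains the scanned covariate, and let $N_i$ be the number of scans charged to $S_i$.

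Let $V_i(\cS,L)$ be the number of $j\in S_i$ that lie in no $S_{i'}$ with $i'<i$ and $S_{i'}[L]=S_i[L]$. Then $\sum_i\E V_i(\cS,L)=W(L)$. It suffices to prove that
\begin{equation}\label{eq:charge}
\E N_i\le\E V_i(\cS,L_d),
\end{equation}
where $L_d$ is independent of $\cS$.

Let $w_0,\dots,w_{d-1}$ be the addresses on the path of $x$ in $T_{S_i}$, continued by left turns if the path ends early. Put $\rho_t=R_{w_t}$. Given the design, $w_t$ has length $t$ and is a function of $\rho_0,\dots,\rho_{t-1}$. Hence the $\rho_t$ are independent copies of $R$, independent of the design. We condition on them and set $L=\rho_0+\dots+\rho_{d-1}$.

The path of $x$ down to depth $d$ can be computed as follows. At the node of depth $t$, go through all $p$ covariates from best to worst, asking whether each belongs to $S_i$, and stop at the $\rho_t$-th positive answer. That covariate is the winner. List the covariates in the order in which they are first asked about, and complete the list in increasing order. This gives a permutation $\sigma$ as in Lemma~\ref{lem:relabel}. Let $\cS'$ be the relabelled design.

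If the path ends before depth $d$, then $N_i=0$. Otherwise, in the new labels, the covariates that were asked about form an initial segment $J$ of $[p]$. There were $L$ positive answers, possibly with repetitions, so $J$ contains at most $L$ elements of $S'_i$. If it contains exactly $L\ge1$ of them, there was no repeated positive answer, and $J$ ends at the $L$-th element of $S'_i$. If $L=0$, then $J$ is empty. In all cases,
\[
S'_{i'}[L]=S'_i[L]\quad\Longrightarrow\quad S'_{i'}\cap J=S'_i\cap J.
\]
Such a set $S_{i'}$ gives the same answer as $S_i$ to every question. It has the same winners along the path, and lies in the same group at depth $d$. Therefore $N_i\le V_i(\cS',L)$. Lemma~\ref{lem:relabel} gives \eqref{eq:charge}, and summing over $i$, $d$ and $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relabel}]
View the design as a binary matrix with $N$ rows and $p$ columns. Given the multiset of its columns, their arrangement is uniform. Read the columns in the order $\sigma(1),\sigma(2),\dots$. Given the columns already read, the next position is determined, and the unread columns are uniformly arranged on the unread positions. The next column is thus a uniform draw from the remaining ones. Hence the columns of $\cS'$ form a uniform arrangement of the same multiset.
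\end{proof}

\subsection{Proof of Theorem \ref{thm:design}-(ii)}

\begin{proof}
Call \emph{cell} a set of conditions on distinct covariates, each of the form $X^{(j)}\le1/2$ or $X^{(j)}>1/2$. There are at most $(2p+1)^D$ cells with at most $D$ conditions. Draw $a$ independent uniform points in $[0,1]^p$. Each such cell is empty with probability at most $\exp(-a2^{-D})<(2p+1)^{-D}$. We can therefore fix $a$ points, with distinct values in each coordinate, for which none is empty. The responses are arbitrary.

A cell with at most $D-1$ conditions then contains at least two points. Two different cells of this kind also contain different sets of points. Indeed, one of them has a condition that the other lacks, and the other contains a point that violates it.

Define the scan routine as follows. If covariate $j$ takes values on both sides of $1/2$ in $A$, it returns the threshold $1/2$ and the score $-j$. Otherwise it returns no split. At depth $d<D$, the tree $T_S$ then splits on the $(d+1)$-th smallest element of $S$. Its nodes at depth $d$ are the $2^d$ cells on the covariates $S[d]$, and their sizes sum to $a$.

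Let $S$ belong to the design, let $A$ be a node of $T_S$ of depth less than $D$, and let $j\in S$. We claim that a generic algorithm scans $j$ on $A$ with probability one. Modify the routine at the pair $(A,j)$ only, so that it returns the score $0$ and a threshold other than $1/2$ that divides $A$. This is a valid routine, because the values of $X^{(j)}$ identify $A$. The strict ancestors of $A$ are unaffected, but the split of $T_S$ at $A$ changes. A run that omits this scan returns the same output under both routines. Since $T_S$ is deterministic when $q_k=k$, that output is wrong for one of them. This proves the claim.

Different pairs $(S[d],j)$, for the same or different $d$, require disjoint collections of scans. Each collection costs $a$, which gives the lower bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:vc}}

\begin{proof}
We use two classical facts. A family of dimension at most $v$ has at most $(t+1)^v$ traces on $t$ points \citep{sauer}. Also, the expectation of a convex function of a sum of vectors drawn without replacement is at most its value for draws with replacement \citep{hoeffding,gross}.

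For $t\le p$, let $\Delta_t=\max_i(tk/p-|S_i\cap[t]|)$. Condition on the multiset of columns of the design. The first $t$ columns are then drawn without replacement. The second fact, symmetrization with independent random signs, and the first fact give $\E e^{\lambda\Delta_t}\le(t+1)^ve^{2\lambda^2t}$ for $\lambda>0$. With $\lambda=1/16$, we get
\[
\P(\Delta_t\ge t/4)\le(t+1)^ve^{-t/128}.
\]

We now count the sketches $S_i[L]$. Those contained in $[4L]$ are determined by a trace on at most $4L$ points. Those with largest element $t>4L$ are traces on $[t]$ with fewer than $t/4$ elements. Since $k\ge p/2$, they exist only if $\Delta_t\ge t/4$. Hence
\[
\frac{W(L)}p\le(4L+1)^v+\sum_{t\ge1}(t+1)^{2v}e^{-t/128}.
\]
Finally, $\P(R>u)\le(1-q_k/k)^u\le(4/5)^u$, so $\E L_d^v\le d^v\,\E R^v$ with $\E R^v$ bounded in terms of $v$. Since $p\le10q_k$, Theorem~\ref{thm:design}-(i) gives the result.
\end{proof}

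\section{Proof of the Complexity of Coupled Forests}

\subsection{Proof of Theorem \ref{thm:cost} and Corollary \ref{cor:local}}

Fix a point $x$. We say that two sets \emph{separate at depth $d$} if the first node on the path of $x$ where their winners differ has depth $d$. By convention, a singleton and the empty set separate at the root. Put
\[
\theta_k=\begin{cases}2/k&\text{if }q_{k-1}=q_k,\\ 1/q_k&\text{if }q_{k-1}=q_k-1.\end{cases}
\]
The second case occurs once for each value $q_k=1,\dots,q$, and includes $k=1$. Therefore
\begin{equation}\label{eq:theta}
\sum_{k=1}^p\theta_kq_{k-1}\le2Q+q,\qquad\sum_{k=1}^p\theta_k\le1+3\log p.
\end{equation}
Moreover, $p\theta_p\le2$ when $q_{p-1}=\min(q,p-1)$.

\begin{lemma}\label{lem:one}
Suppose that Assumption~\ref{A:mtry} holds. Under the order coupling, for every $x\in\mathbb R^p$, every $S$ of size $k\ge1$, and every $d<D$,
\[
\sum_{j\in S}\P(S\text{ and }S\setminus j\text{ separate at depth }d)\le k\theta_k\,\P(\text{the path of $x$ in $T_S$ reaches depth }d).
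\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cost}-(i)]
At a node of $T_{[p]}$, all candidates of the group are among the first $q+1$ covariates of the order. Every other call involves only sets that have separated from $[p]$. A set that separates at depth $d$ needs at most $q$ scans at each of the depths $d+1,\dots,D-1$. By Lemma~\ref{lem:one}, the expected number of scans at nodes containing $x$ is at most
\[
\sum_{d=0}^{D-1}\{q+1+2q(D-1-d)\}\,\P(\text{the path of $x$ in $T_{[p]}$ reaches depth }d).
\]
Bounding the probabilities by one gives $(q+1)D+qD(D-1)\le qD(D+1)$, as required. Bounding each bracket by $2qD$ instead gives the claim of Remark~\ref{rmk:deep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}-(ii)]
Write $S_{k-1}=S_k\setminus j_k$. Given $S_k$ and all the orders, $j_k$ is uniform in $S_k$. Charge each scan to the largest set of the group for which the scanned covariate is a candidate. The set $S_p$ is charged at most $q$ scans at each depth.

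As long as $S_{k-1}$ is in the same group as $S_k$, it has at most one candidate that $S_k$ does not have. This requires $j_k$ to be a candidate of $S_k$, which has probability at most $q_k/k$ at each depth. By Lemma~\ref{lem:one}, the two sets separate at depth $d$ with probability at most $\theta_k$. After that, $S_{k-1}$ is charged at most $q_{k-1}$ scans at each remaining depth. By \eqref{eq:theta}, the expected number of scans at nodes containing $x$ is at most
\[
(q+Q)D+(2Q+q)\frac{D(D-1)}2\le(q+2Q)\frac{D(D+1)}2 .
\]
Dividing by $qD$ gives the stated overhead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}-(iii)]
Consider a node with fixed content. Let $F$ and $F^+$ be the first $q$ and the first $q+r$ covariates in its order. If $|U|\le r$, the candidates of $[p]\setminus U$ contain $F\setminus U$ and are contained in $F^+\setminus U$. The winner is therefore one of the $r+1$ best elements of $F$, or an element of $F^+\setminus F$. It takes at most $2r+1$ values as $U$ varies.

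If the $r+1$ best elements of $F^+$ all lie in $F$, let $B$ be the set of these elements. Otherwise let $B=F^+$. In both cases, the winner depends on $U$ only through $U\cap B$. Given the set $F^+$, its order is uniform, so the second case has probability at most $r(r+1)/(q+r)$. Thus $\E|B|\le(r+1)^2$.

Start from a given node, fix $U_0$ with $|U_0|\le r-t$, and consider the sets $[p]\setminus(U_0\cup U_1)$ with $|U_1|\le t$. Count the distinct sequences of winners that they produce over the next $d$ levels on the path of $x$. Let $f(d,t)$ be the largest expected count over all starting nodes and all $U_0$. Clearly $f(0,t)=f(d,0)=1$.

The sets with $U_1\cap B=\emptyset$ share their first winner. Every other set omits $U_0\cup\{j\}$, for some $j\in B$, and at most $t-1$ further covariates. For each $j$ there are at most $2r+1$ first winners. The orders at deeper nodes are independent of the current one, so
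\[
f(d,t)\le f(d-1,t)+c\,f(d-1,t-1).
\]
By induction, $f(d,t)\le(1+cd)^t$. At each depth, the expected number of calls whose node contains $x$ is thus at most $(1+cD)^r$. Each call makes at most $q+r\le(r+1)q$ scans.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}-(iv)]
Let $T$ be the original tree, and let $\widetilde T_j$ be the tree grown with column $j$ redrawn. Follow one resampled observation. At each node on its path in $T$, we scan the $q$ candidates and at most their $q$ redrawn versions. This gives at most $2qD$ scans. Each of the $s$ conditionally dependent covariates adds at most $qD$ further scans.

At a node shared by $T$ and $\widetilde T_j$, the candidates are the same, and only the scan of $j$ can differ. The two trees can therefore separate only where $j$ wins in one of them. Let $u_{j,d}$ be the probability that $j$ wins at depth $d$ on the path in $T$, so that $\sum_ju_{j,d}\le1$. If $X^{(j)}$ is independent of $Y$ given the other covariates, the data with column $j$ redrawn have the same law as the original data. The corresponding probability in $\widetilde T_j$ is then also $u_{j,d}$. These covariates add, in expectation, at most
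\[
\sum_{d=0}^{D-1}\sum_j2u_{j,d}\,q(D-1-d)\le qD(D-1)
\]
scans. The total is at most $qD(D+1+s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Only the calls whose node is reached by $x$ are executed. We count their scans as in the proofs of (i) and (ii). A scan at depth $d$ now costs at most $(1-\gamma)^da$. One scan at every depth costs at most $a/\gamma$. One scan at every depth beyond $d$ costs at most $(1-\gamma)^{d+1}a/\gamma$, and these quantities sum over $d$ to at most $(1-\gamma)a/\gamma^2$. The two expected costs are therefore at most
\[
\frac{(q+1)a}\gamma+\frac{2q(1-\gamma)a}{\gamma^2}\le\frac{2qa}{\gamma^2},
\qquad
\frac{(q+Q)a}\gamma+\frac{(q+2Q)(1-\gamma)a}{\gamma^2}\le\frac{(q+2Q)a}{\gamma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Condition on the orders at all depths less than $d$, and suppose that the path of $x$ in $T_S$ reaches depth $d$. The node is then fixed, and so is the ranking of the covariates on it. The order at this node is still uniform. Let $c_1,c_2,\dots$ be the elements of $S$ in that order, and write $u=q_k$. We bound the expected number of $j\in S$ whose removal changes the winner at this node.

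Suppose that $q_{k-1}=u$, so that $u\le k-1$. Removing one of $c_1,\dots,c_u$ brings in $c_{u+1}$, and any other removal leaves the candidates unchanged. If $c_{u+1}$ is not the best of $c_1,\dots,c_{u+1}$, only the removal of the winner changes the winner. The opposite event has probability $1/(u+1)$, and then at most $u$ removals change it. The expected number is at most $1+u/(u+1)\le2=k\theta_k$.

Suppose now that $q_{k-1}=u-1$. Removing $j$ deletes one candidate and adds none. The deleted candidate is $j$ if $j\in\{c_1,\dots,c_{u-1}\}$, and $c_u$ otherwise. The position of the winner is uniform in $[u]$. The expected number is therefore $(u-1)/u+(k-u+1)/u=k/u=k\theta_k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rfe}}

\begin{proof}
Identify a node with the sequence of splits and turns that leads to it. When a node is first needed, scan on it all covariates of the current set, and store the results. It never has to be scanned again, since the current set only shrinks.

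Let $S$ be the current set, of size $k$. Fix a resampled observation $x$ and a depth $d<D$. For $U\subset S$, the path of $x$ down to depth $d$ in $T_{S\setminus U}$ can be traced as follows. At each node, go through the covariates of $S$ not yet skipped, from best to worst. Skip those in $U$, and stop at the first one outside $U$. The node reached, and the set $U'\subset U$ of skipped covariates, are determined by the numbers of skips made at the depths $0,\dots,d-1$. This node also belongs to $T_{S\setminus U'}$.

There are $d+1$ patterns with at most one skip. The first round therefore costs at most $pa\sum_{d<D}(d+1)=C(D+1)/2$.

Now suppose that $j$ is removed. We need the trees $T_{S\setminus\{i,j\}}$ for all $i\in S\setminus j$. Their nodes with at most one skip are already stored. There are $d(d+1)/2$ patterns with two skips. Each determines its skipped pair, so it is needed for at most two values of $j$. The conditional expectation of the number of new nodes at depth $d$ that contain $x$ is thus at most $d(d+1)\beta/k$. Each requires at most $k$ scans. One removal therefore has expected cost at most
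\[
\beta a\sum_{d=0}^{D-1}d(d+1)=\beta aD(D^2-1)/3.
\]
There are at most $p$ removals and $C=paD$, which gives the result.
\end{proof}

\section{Proof of the Accuracy Bounds}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
We treat both estimates together. Write $\mu$ for the target, $I$ or $Sh$, and $\widehat\mu$ for its estimate. Set $\kappa=2D$ in the first case and $\kappa=D(1+3\log p)$ in the second. Let $Pg$ denote the integral of a function $g$ under the law of $(X,Y)$.

Fix $z=(x,y)$ with $y\in[0,1]$. Let $K$ be the number of $j$ such that $T_{S^{(j)}\setminus j}(x)\ne T_{S^{(j)}}(x)$, and define $K'$ in the same way from $T'$. Two predictions differ only if the two sets separate along the path of $x$. By Lemma~\ref{lem:one} and \eqref{eq:theta}, both $K$ and $K'$ have expectation at most $\kappa$, given the data and the resamples. All predictions lie in $[0,1]$, so
\[
|h_j(z)|\le|T_{S^{(j)}\setminus j}(x)-T_{S^{(j)}}(x)|+|T'_{S^{(j)}\setminus j}(x)-T'_{S^{(j)}}(x)|.
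\]
It follows that $\|h(z)\|^2\le2(K+K')$. Integrating over $z$ gives
\begin{equation}\label{eq:h}
\E\big(P\|h\|^2\,\big|\,\Dn,\text{ resamples}\big)\le4\kappa.
\end{equation}

We first bound the sampling error. Write
\[
\xi-Ph=\frac1{n\pi^2}\sum_{i\in O}\{h(Z_i)-Ph\}+\Big(\frac{|O|}{n\pi^2}-1\Big)Ph.
\]
Condition on the resampled indices, the orders, the chain, and the observations outside $O$. Then $h$ and $O$ are fixed, and the $Z_i$, $i\in O$, are independent with law $P$. The first term is centered and the second is constant. Using \eqref{eq:h}, we get
\[
\E\|\xi-Ph\|^2\le\E\Big[\Big\{\frac{|O|}{(n\pi^2)^2}+\Big(\frac{|O|}{n\pi^2}-1\Big)^2\Big\}P\|h\|^2\Big]
\le4\kappa\,\frac{\E|O|+\V(|O|)}{(n\pi^2)^2},
\]
since $\E|O|=n\pi^2$. Two given observations are both outside one resample with probability $(1-2/n)^a$ or $(n-a)(n-a-1)/\{n(n-1)\}$, depending on the resampling scheme. Both are at most $\pi^2$. The indicators of $O$ are thus negatively correlated, and $\V(|O|)\le n\pi^2$. Hence
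\[
\E\|\xi-Ph\|^2\le\frac{8\kappa}{\pi^2n}.
\]
Let $\bar\mu$ be the average of $Ph$ over the $M/2$ repetitions. By convexity, the same bound holds for $\E\|\widehat\mu-\bar\mu\|^2$.

We next bound the Monte-Carlo error. The two families of trees are independent given $\Dn$, so $\E(P\ell_S\mid\Dn)=\mathcal E_n(S)$ for every $S$. The chain is independent of the trees, so $\E(Ph\mid\Dn)=\mu$. The repetitions are independent given $\Dn$, and \eqref{eq:h} gives $\E\|\bar\mu-\mu\|^2\le8\kappa/M$. Altogether,
\[
\E\|\widehat\mu-\mu\|^2\le2\,\E\|\widehat\mu-\bar\mu\|^2+2\,\E\|\bar\mu-\mu\|^2\le16\kappa\Big(\frac1{\pi^2n}+\frac1M\Big).\qedhere
\]
\end{proof}

\end{document}
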